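# Link-Preserving Formation Control of Non-Point Agents Needs a Polylogarithmic Sensing Range in the Worst Case

Claude

*Autonomous unpublished manuscript*

*Abstract*— A standard way to keep a formation connected is to keep each of its links shorter than the sensing range. This paper asks how much range this strategy needs when $N$ agents must also keep a safety distance $d_s$ in obstacle-free $\mathbb R^n$, $n\ge2$. We show that no margin independent of $N$ suffices for all formations. For every large $N$, there is an instance whose links have length $O(d_s)$ both initially and at the target, yet every collision-free motion to the target stretches some link to length $d_s(\log N)^{1/(9n^2)}$. The same bound holds when only robust connectedness is required, if communication is confined to the formation links and any one of them may fail. Conversely, for agents that start at rest, share a clock and a frame, and have bounded initial and desired link lengths, a randomized distributed controller with bounded inputs succeeds with high probability using range $O((\log N)^{1+2/n})$. The worst-case range is thus polylogarithmic. Its exact exponent remains open.

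## I. INTRODUCTION

Formation control steers a group of agents to prescribed relative positions and is a basic task in multi-agent coordination [1]. Physical agents add two opposing requirements. They must stay far enough apart to avoid collisions, and close enough to communicate.

Methods for maintaining connectedness can be grouped by whether they allow links to be exchanged. Methods of the first group drop a link once it is known to be redundant [2]. Methods of the second group preserve a designated set of links, usually through potential or barrier functions [3]–[7]. Preservation is especially natural under uncertainty, since a link that is redundant for one parameter value may be essential for another.

Han and Panagou [6] take the second approach for non-point agents whose communication weights are polynomials in uncertain parameters. They certify that the initial graph is connected for all parameter values and then protect the formation links, under a margin condition on the sensing range. Recent barrier designs retain this structure. The stability result of [7], for example, applies to initial states in a sublevel set of the barrier function.

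Behind these designs lies a question of feasibility. *If every formation link is much shorter than the sensing range, both initially and at the target, does a collision-free motion that keeps all the links exist?* When collisions are ignored, linear interpolation needs no margin. No margin is needed either if the agents may move in $\mathbb R^{2n}$, where any two configurations of $\mathbb R^n$ are joined with all distances changing monotonically [8]. In the plane, efficient reconfiguration has been studied without links [9], and on grids with exchangeable links [10]. Linkages with rigid parts can lock [11], but here each link is an intangible tether with arbitrarily large constant slack. To our knowledge, it was not known whether such a formation can lock.

This paper shows that it can, and determines the necessary slack up to the power of a logarithm. The main contributions are:

- For every $n\ge2$ and all large $N$, an instance with bounded degree and links of length $O(d_s)$ is constructed that no controller can solve with range $d_s(\log N)^{1/(9n^2)}$. This includes centralized controllers with unbounded inputs. The bound extends to robust connectedness against one link failure when only formation links carry communication (Section III.A).
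- For agents at rest with a common clock and frame, and bounded initial and desired link lengths, a randomized distributed controller is designed that needs range $O((\log N)^{1+2/n})$ on any connected formation graph. Hence the lower bound can be improved only in its exponent (Section III.B).

The lower bound follows the tradition of obstructing Lipschitz maps by multi-scale densities [12], [13]. The closest work is that of Dymond, Kaluža and Kopecká [14], who use degree theory and overlapping sheets to show that a Lipschitz map with a prescribed image need not exist. Here both end maps exist, and the obstruction concerns paths between them. The controller draws on routing through random intermediate positions [15] and on random multi-scale embeddings [16].

## II. PRELIMINARIES

Notations: $\|\cdot\|$: Euclidean norm; $|\cdot|$: maximum norm; $B(y,r)$: closed ball in the maximum norm; $1_n$: vector of ones; $e_i$: $i$-th unit vector; $x_{ij}=x_i-x_j$, and likewise for other vectors. Unless $\|\cdot\|$ is written, distances, diameters and Lipschitz constants in the proofs refer to the maximum norm. The letter $C$ denotes a positive constant that depends only on $n$ and may change between occurrences. Numbered constants also depend only on $n$, but are fixed.

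We use the Brouwer degree $\deg(F,W,y)$, defined for a continuous map $F$ on the closure of a bounded open set $W\subset\mathbb R^n$ and a point $y\notin F(\partial W)$. Its standard properties are as follows [17].

- It equals $1$ for the identity when $y\in W$, and it vanishes if $y\notin F(W)$.
- It is unchanged when $F$ and $y$ vary continuously with $y\notin F(\partial W)$.
- It is additive over disjoint open subsets that contain all preimages of $y$.
- Composition with an invertible affine map changes at most its sign.

Moreover, let $F$ map the boundary of an $(n+1)$-cube continuously to $\mathbb R^n$, and let $y$ avoid the images of the $(n-1)$-faces. Then the oriented degrees on the $n$-faces sum to zero, because their sum is the degree of a non-surjective map between spheres.

### A. Model Formulation

Consider $N\ge2$ agents in $\mathbb R^n$, $n\ge2$, with dynamics

$$\dot x_i=\rho_i,\qquad \dot\rho_i=u_i,\qquad x_i(0)=x_i^0. \tag{1}$$

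Each pair has a symmetric weight $G_{ij}(\theta)$, which is a polynomial in an uncertain vector $\theta\in\Omega$. We take the weights to be nonnegative on $\Omega$. The graph $\mathcal G(x,\theta)$ contains the edge $(i,j)$ when $\|x_{ij}\|<r_s$ and $G_{ij}(\theta)>0$, where $r_s$ is the sensing range. A configuration $x$ is *robustly connected* if $\mathcal G(x,\theta)$ is connected for all $\theta\in\Omega$.

### B. Problem Formulation

An *instance* consists of initial positions $x^0$, desired positions $\tau$, a set $\mathcal E^f$ of formation links, and the weights.

*Problem 1:* Find inputs $u_i$ such that

1) $x_{ij}(t)\to\tau_{ij}$ and $\rho_{ij}(t)\to0$ for all $(i,j)\in\mathcal E^f$;
2) $\|x_{ij}(t)\|<r_s$ for all $(i,j)\in\mathcal E^f$ and $t\ge0$;
3) $\|x_{ij}(t)\|>d_s$ for all $i\ne j$ and $t\ge0$. □

*Problem 2:* Solve Problem 1 with 2) replaced by the requirement that $x(t)$ be robustly connected for all $t\ge0$. □

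For both problems, we assume that:

- Assumption 1: $\|x^0_{ij}\|>d_s$ and $\|\tau_{ij}\|>d_s$ for all $i\neq j$.
- Assumption 2: $\|x^0_{ij}\|\le\ell$ and $\|\tau_{ij}\|\le\ell$ for all $(i,j)\in\mathcal E^f$.
- Assumption 3: For every $\theta\in\Omega$, the formation links of positive weight form a connected spanning graph.

Under Assumption 3, every solution of Problem 1 also solves Problem 2.

## III. MAIN RESULTS

This section first constructs a locked instance and then designs a controller. The idea of the construction is to place agents along a complex in the space of (start, goal) pairs. Every safe configuration with short links turns out to be approximately a function of the start alone or of the goal alone. A continuous motion cannot pass from one alternative to the other.

### A. Locking a Formation with Short Links

Fix an integer $A$, sufficiently large in terms of $n$, and put $k=A^4$. For $(v,c)\in\mathbb R^n\times\mathbb R^n$, define

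$$X(v,c)=v+(c_1+\dots+c_n)1_n,\qquad T(v,c)=X(v,c)+c. \tag{2}$$

Up to scale, these will be the start and the goal of the agents located at $(v,c)$.

A *cell* is a closed $n$-dimensional face of the unit grid in $[-10nk,10nk]^{2n}$ on which at most one coordinate of $c$ varies. It is a *floor* if $c$ is constant on it, and a *wall* otherwise. List the cells as $\sigma_1,\dots,\sigma_K$, so that $A^{8n}\le K\le CA^{8n}$. Let $\Sigma$ be their union. For an integer vector $c$, the *sheet* $\Sigma_c$ is the union of the floors with that value of $c$.

On a floor, $X$ and $T$ are translations. On a wall, their matrices consist of $n-1$ distinct unit vectors and one column, $1_n$ or $1_n+e_i$, with no zero entry. Thus on every cell both maps are injective, have $C$-Lipschitz inverses, and have images of diameter at most $3$.

Next, each cell receives mass at a scale of its own. Put

$$s_j=K^{-2j},\qquad h=s_{K+1}.$$

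The *hubs* are the points of $\Sigma\cap h\mathbb Z^{2n}$. Any cell divides into closed cubes of side $s_j$, called *$j$-tiles*. In each $j$-tile of $\sigma_j$, place one *block*, namely the cube $[s_j/K,2s_j/K]^n$ in coordinates based at the corner of the tile. This block lies in the interior of $\sigma_j$ and is a union of $(j+1)$-tiles.

A hub in a block of $\sigma_j$ is *erased at level $l$*, where $l>j$, if it has the same $X$-image or the same $T$-image as a hub in a block of $\sigma_l$. The *heavy* hubs are the block hubs that are never erased, together with all hubs of $\Sigma_0$. By construction,

$$X\text{ and }T\text{ are at most two-to-one on the heavy hubs.} \tag{3}$$

Let $\mu$ be the measure that gives mass $h^n$ to each heavy hub.

*Lemma 1:* Let $Q$ be a $j$-tile in a block of $\sigma_i$, where $i<j\le K+1$.

a) The hubs of $Q$ erased at level $j$ lie in at most $C$ sets of diameter at most $Cs_j/K$.

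b) If no hub of $Q$ is erased at a level below $j$, then $\mu(Q)\ge s_j^n/2$.

*Proof:* Let $j\le l\le K$. The points of $\sigma_l$ whose $X$-images lie in $X(Q)$ form a set of diameter at most $Cs_j$. This set meets at most $C(s_j/s_l)^n$ blocks. Through $X$, each of these blocks erases at most $C(s_l/(Kh))^n$ hubs of $Q$, all in a set of diameter at most $Cs_l/K$. The same holds for $T$. Taking $l=j$ gives a).

Summing over $l$ shows that levels $l\ge j$ erase at most $CK^{1-n}(s_j/h)^n$ hubs of $Q$. Since $Q$ has at least $(s_j/h)^n$ hubs and $K$ is large, b) follows. □

Call $F:\Sigma\to\mathbb R^n$ *admissible* if it is $1$-Lipschitz on each cell and

$$\mu\big(F^{-1}(B(y,r))\big)\le Ar^n\qquad\text{for all }y\in\mathbb R^n,\ r\ge h. \tag{4}$$

These two conditions will express link preservation and collision avoidance. An admissible map is $1$-Lipschitz on each sheet. Since every grid edge lies in a cell and $(X,T)$ is an invertible linear map, it also satisfies

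$$|F(p)-F(p')|\le C\big(1+|X(p)-X(p')|+|T(p)-T(p')|\big). \tag{5}$$

In Lemmas 2–4, $F$ is admissible. First, we show that the image of a well-populated cube covers a ball. The proof is a quantitative form of the classical nerve argument of dimension theory [18].

*Lemma 2:* Let $P$ be an $n$-cube contained in a block or in $\Sigma_0$. Suppose that $P$ is divided into cubes of side $s\ge h$, each of mass at least $s^n/2$. If the side of $P$ is at least $C_1As$, then there are an open set $W\subset P$ and a ball $B$ of radius $8s$ such that $F(\partial W)\cap B=\emptyset$ and $\deg(F,W,y)$ is odd for all $y\in B$. In particular, $B\subset F(P)$.

*Proof:* Triangulate $\mathbb R^n$ so that each $n$-simplex has diameter at most $Cs$ and contains a ball of radius $8s$ in its interior. For a vertex $z$, let $\phi_z$ be its piecewise affine hat function, and put

$$O_z=\{p\in P:\ \phi_z(F(p))>0\}.$$

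Every small cube that meets $O_z$ is mapped into $B(z,Cs)$. By (4), there are at most $CA$ such cubes. Hence each component of $O_z$ has diameter at most $D=CAs$.

Choose a base point in each component. For $p\in O_z$, let $g_z(p)$ be the base point of the component containing $p$. The map

$$H(p)=\sum_{z:\,p\in O_z}\phi_z(F(p))\,g_z(p)$$

is continuous and satisfies $|H(p)-p|\le D$. Choose $C_1$ so that the side of $P$ is at least $10D$. Then $\deg(H,\operatorname{int}P,w)=1$ for every $w$ within $D$ of the center of $P$. There are countably many base points, so we can take $w$ outside every affine hull of at most $n$ of them.

If $H(p)=w$, then $F(p)$ lies in an open $n$-simplex, and the corresponding $n+1$ base points are affinely independent. Let $W$ be the component containing $p$ of the preimage of that open simplex. It lies within $3D$ of the center of $P$, and $F(\partial W)$ lies in the boundary of the simplex. On $W$, the map $H$ equals $F$ followed by an invertible affine map.

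Distinct sets $W$ of this kind are disjoint, and finitely many cover the compact set $H^{-1}(w)$. By additivity, $\deg(H,W,w)$ is odd for one of them. The degree of $F$ on this $W$ is then odd at one point of the open simplex, and therefore at all its points. □

The next lemma explains why the cells have different scales. Only a few cells with unrelated starts and unrelated goals can cover the same place.

*Lemma 3:* Let $\mathcal S$ be a family of cells whose $X$-images are pairwise disjoint and whose $T$-images are pairwise disjoint. If all their $F$-images contain a common ball $B_0$ of radius $8s_1$, then $\mathcal S$ has at most $8^nA$ members.

*Proof:* We construct balls $B_0\supset B_1\supset\dots\supset B_K$, with $B_j$ of radius $8s_{j+1}$, and a block $Q_i$ in each $\sigma_i\in\mathcal S$. For every $\sigma_i\in\mathcal S$ with $i\le j$, we maintain two properties:

- $B_j\subset F(Q_i)$;
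- no hub of $Q_i$ erased at a level at most $j$ is mapped into $B_j$.

Suppose that $B_{j-1}$ has been constructed.

*Case 1: $\sigma_j\in\mathcal S$.* Some point of $\sigma_j$ is mapped to the center of $B_{j-1}$. Let $Q_j$ be the block in a $j$-tile containing this point, so that $F(Q_j)\subset B_{j-1}$. The block has side $Ks_{j+1}\ge C_1As_{j+1}$, and none of its hubs is erased at a level at most $j$. Lemmas 1b) and 2 give a ball $B_j\subset F(Q_j)$ of radius $8s_{j+1}$. By the disjointness assumption, level $j$ erases nothing in the blocks chosen earlier.

*Case 2: $\sigma_j\notin\mathcal S$.* Let $B'$ be concentric with $B_{j-1}$ and have radius $4s_j$. Consider the $j$-tiles of the chosen blocks whose images meet $B'$. Each is mapped into $B_{j-1}$, so it contains no hub erased below level $j$. By Lemma 1b) and (4), there are at most $CA$ such tiles in total.

By Lemma 1a), the images of their hubs erased at level $j$ lie in at most $CA$ balls of radius $Cs_j/K$. After each radius is enlarged by $8s_{j+1}$, these balls have total volume at most $CA(s_j/K)^n<s_j^n$. Hence some ball $B_j\subset B'$ of radius $8s_{j+1}$ avoids those images.

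This completes the induction. Each $Q_i$ has a point mapped to the center of $B_K$, and a hub within distance $h$ of that point. This hub is mapped into $B_K$, so it is never erased and is heavy. Applying (4) to $B_K$, which has radius $8h$, proves the bound. □

Let $I=\mathbb Z^n\cap[-k,k]^n$. For $a,b\in I$, let $f(a,b)$ be the value of $F$ at the grid vertex with $X=a$ and $T=b$.

*Lemma 4:* There is $R=C_2A^3$ such that every $a\in I$ satisfies at least one of

$$|f(a,b)-f(a,a)|\le R\quad\text{for all }b\in I, \tag{6}$$

$$|f(b,a)-f(a,a)|\le R\quad\text{for all }b\in I. \tag{7}$$

*Proof:* Put $m=8^nA$ and $s=C_3m^2$, where the integer $C_3$ is chosen large enough for Step 3. Apply Lemma 2 to a cube in $\Sigma_0$ centered at $(a,0)$. This gives an open set $W\times\{0\}$ within $CA^3$ of $(a,0)$ and a ball $B$ of radius $8s$.

The closed $8s_1$-neighborhood of the images of all cell boundaries has volume at most $CKs_1=C/K<1$. Choose $y$ outside this neighborhood and within distance $1$ of the center of $B$. Call a cell *odd* if the degree of $F$ on its interior at $y$ is odd. The image of an odd cell contains $B(y,8s_1)$.

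*Step 1: Locating the odd cells.* Take a maximal family of odd cells with pairwise disjoint $X$-images and pairwise disjoint $T$-images. By Lemma 3, it has at most $m$ members. Pick a vertex of each member, and let $\mathcal X,\mathcal T\subset\mathbb Z^n$ be the sets of their $X$-images and $T$-images. By maximality, every odd cell $\sigma$ satisfies

$$X(\sigma)\subset\mathcal X+[-6,6]^n\quad\text{or}\quad T(\sigma)\subset\mathcal T+[-6,6]^n. \tag{8}$$

Call an integer vector $c$ with $|c|\le3k$ *free* if $|z+c-z'|>30$ for all $z\in\mathcal X$ and $z'\in\mathcal T$. Call it *clear* if this inequality holds in every coordinate separately. At most $61m^2$ values are excluded in each coordinate. Thus every integer vector of norm at most $2k$ is within $61m^2$ of a clear one.

Any two clear vectors are joined by a lattice path of free vectors. Indeed, change the coordinates one after another. Since $n\ge2$, some coordinate has a permitted value at every point of the path.

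A component $U$ of $\mathcal X+[-10,10]^n$ defines the *patch* $\Sigma_c\cap X^{-1}(U)$ in each sheet. A component $U$ of $\mathcal T+[-10,10]^n$ defines the patch $\Sigma_c\cap T^{-1}(U)$. Patches have diameter at most $20m$. When $c$ is free, the patches in $\Sigma_c$ are pairwise disjoint, and by (8) they contain all its odd floors.

*Step 2: Conservation of parity.* Fix a component $U\subset[-2k,2k]^n$ of either kind. For $|c|\le3k$, its patch is a connected union of floors that lies well inside the sheet. We claim that the parity of the number of odd floors in this patch is the same for all clear $c$.

First observe that no odd cell contains a point of a free sheet within distance $1$ of the boundary of this patch. For a patch of the first kind, the $X$-image of such a point has distance between $9$ and $11$ from $\mathcal X$. Its $T$-image therefore has distance greater than $19$ from $\mathcal T$, and both alternatives of (8) fail. The second kind is symmetric.

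It suffices to compare two free vectors $c$ and $c'=c+e_i$. Write the two patches as $\Pi\times\{c\}$ and $\Pi'\times\{c'\}$. By (2), $\Pi'=\Pi-\delta$, where $\delta$ is $1_n$ or $1_n+e_i$.

Every unit $(n+1)$-cube of the prism $\Pi\times[c,c']$ has an even number of odd faces. The walls in $\partial\Pi\times[c,c']$ are not odd, by the observation. Summing over the cubes shows that $\Pi\times\{c\}$ and $\Pi\times\{c'\}$ have the same parity.

Now let a unit grid cube $Q$ belong to exactly one of $\Pi$ and $\Pi'$. Then exactly one of $Q$ and $Q-\delta$ belongs to $\Pi'$. Since $|\delta|\le2$, the cube $Q$ has a point within distance $1$ of $\partial\Pi'$. So $Q\times\{c'\}$ is not odd, and the claim follows.

*Step 3: Finding an odd patch.* Choose a clear $c$ with $|c|\le61m^2$. By (5), for $C_3$ large enough we have $|F(v,c)-F(v,0)|\le s$ for all $v$, and also $20m\le s$. Consequently, $\deg(F(\cdot,c),W,y)$ is odd, and $F(\partial W\times\{c\})$ has distance at least $6s$ from $y$.

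Any floor or patch in $\Sigma_c$ that meets $W\times\{c\}$ and has $y$ in its image is therefore contained in $W\times\{c\}$. By additivity, $W\times\{c\}$ contains an odd number of odd floors. Hence so does some patch inside it. The component $U$ of this patch lies within $CA^3\le k$ of $a$, so Step 2 applies. For every clear $c'$, the patch of $U$ in $\Sigma_{c'}$ thus contains a point $p$ with $F(p)=y$.

Suppose that $U$ is of the first kind. Given $b\in I$, choose a clear $c'$ within $61m^2$ of $b-a$. Then $X(p)$ and $T(p)$ are within $CA^3$ of $a$ and $b$, respectively. By (5), $|f(a,b)-y|\le CA^3$. This also holds for $b=a$, which gives (6). If $U$ is of the second kind, choosing $c'$ near $a-b$ gives (7). □

Say that $F$ has *type X* if (6) holds for all $a\in I$, and *type T* if (7) holds for all $a\in I$.

*Lemma 5:* Every admissible map has exactly one type. The type is constant along any continuous path of admissible maps.

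*Proof:* Suppose that $a$ satisfies (6) and $a'$ satisfies (7), possibly with $a=a'$. Comparison with $f(a,a')$ gives $|f(a,a)-f(a',a')|\le2R$. By Lemma 4, every $b\in I$ can be compared in this way with $a$ or with $a'$. Hence all values $f(b,b)$ lie within $4R$ of $f(a,a)$.

The set $[-k,k]^n\times\{0\}$ has mass at least $k^n$ and is then mapped into a ball of radius $4R+1$. Condition (4) gives $A^{4n}\le CA^{3n+1}$, which is false for large $A$. Together with Lemma 4, this proves the first assertion. Both types are closed conditions, so the second assertion follows from the connectedness of an interval. □

Now we realize the complex by agents with short links.

*Theorem 1:* For every $n\ge2$, there are constants $\ell_n$ and $N_n$ with the following property. For every $N\ge N_n$, there is an instance with $N$ agents and degrees at most $C$ that satisfies Assumptions 1–3 with $\ell=\ell_nd_s$, and has $\|x^0_{ij}\|,\|\tau_{ij}\|\ge2d_s$ for all $i\ne j$. If

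$$r_s\le d_s(\log N)^{1/(9n^2)}, \tag{9}$$

then no continuous motion from $x^0$ meets the requirements of Problem 1 or of Problem 2. The weights of this instance vanish outside $\mathcal E^f$, and on $\mathcal E^f$ they are

$$G_e(\theta)=1-\theta_e,\qquad \Omega=\Big\{\theta:\ \theta_e\ge0,\ \sum_{e\in\mathcal E^f}\theta_e\le1\Big\}. \tag{10}$$

The conclusion for Problem 1 does not depend on the weights.

*Proof:* Take $d_s=1$. Enlarging $r_s$ only relaxes the problems, so assume equality in (9). Use the complex above with $A=\lceil C_4r_s^n\rceil$, where $C_4$ is the packing constant of Step 2. Put $q=4K$.

*Step 1: The instance.* We build a graph with two placements in $\mathbb Z^n$, one for each $Y\in\{X,T\}$. Several vertices may initially share a position. Let $j(p)$ be the least index of a cell containing the hub $p$, and place $p$ at

$$\widehat Y(p)=\frac qh\,Y(p)+j(p)1_n.$$

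Two hubs $p,p'$ are *adjacent* if they lie in a common cell and differ by $h$ in a single coordinate. In that case $q/2\le|\widehat Y(p)-\widehat Y(p')|\le3q$. Join them by a path of $q$ edges. Distribute its vertices evenly, with rounding, along the lattice route from $\widehat Y(p)$ to $\widehat Y(p')$ that corrects the coordinates one after another. The edges have length at most $C$, and at most $C$ vertices of this path share a position.

Only $C$ routes pass through a given lattice point $z$. Indeed, since $n\ge2$, every point of a route shares a coordinate with one of its ends $\widehat Y(p)$. Thus $j(p)$ is congruent modulo $q$ to a coordinate of $z$, which leaves at most $n$ choices of $j(p)$. Also, $Y(p)$ is within $Ch$ of $hz/q$. This leaves at most $C$ hubs in each such cell, and each hub is an end of at most $4n$ routes.

To every heavy hub $p$, attach a copy of the grid graph $\{0,\dots,q-1\}^n$, with its corner $0$ identified with $p$. Place it at $\widehat Y(p)+\{0,\dots,q-1\}^n$. By (3), at most $C$ of these grids cover any lattice point.

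Next, replace every edge by two paths of length two, placing both new vertices at one end of the old edge. The number of vertices is now at most $Cq^nKh^{-n}$. Its logarithm is at most

$$CK\log K\le C(\log N)^{8/9}\log\log N.$$

So there are fewer than $N-2$ vertices when $N$ is large. Reach exactly $N$ by attaching a cycle at one vertex, laid out forth and back along a lattice ray.

The resulting graph is $\mathcal E^f$. It is connected and has bounded degree. In both placements, its edge lengths and the number of vertices at each lattice point are at most $C$. Multiply all positions by a sufficiently large even constant $C_5$, and separate coincident vertices by distinct offsets in $\{0,2,\dots,C_5-2\}^n$. This gives $x^0$ from $X$ and $\tau$ from $T$, with the stated separation and link lengths.

*Step 2: Problem 1.* Suppose that $x(t)$ is a solution. On hubs, define

$$F_t(p)=\frac{h}{2nq\,r_s}\,x_p(t),$$

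and interpolate multilinearly on the cubes of side $h$ in each cell. Adjacent hubs are joined by a path of $2q$ links, so their values differ by at most $h/n$. Hence $F_t$ is $1$-Lipschitz on each cell.

Suppose that $F_t$ maps $M$ heavy hubs into a ball of radius $r\ge h$. The $q^n$ grid agents of each are within $2nq\,r_s$ of their hub. Thus $Mq^n$ agents lie in a ball of radius $4nq\,r_sr/h$. Since their mutual Euclidean distances exceed $1$, a volume comparison gives $Mh^n\le C_4r_s^nr^n$. So $F_t$ is admissible for every $t$.

Hubs with the same $X$-image start within $Cq$ of each other, so $F_0$ has type X. Since $\mathcal E^f$ is connected, requirement 1) gives a finite time $t_1$ at which $|x_{ij}(t_1)-\tau_{ij}|\le1$ for all pairs. Hubs with the same $T$-image are then within $Cq$ of each other, so $F_{t_1}$ has type T. This contradicts Lemma 5.

*Step 3: Problem 2.* Under (10), at most one formation link has weight zero. Every link lies on a cycle, so Assumption 3 holds. Every link also has an end of degree two. If a link is out of range, the parameter value that disables the other link at this end isolates an agent. Robust connectedness therefore implies requirement 2), and Step 2 applies. □

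*Remark 1:* The obstruction is not a local jam. It persists if each initial position is perturbed by at most $d_s/4$ in Euclidean norm, because the straight motion from $x^0$ to the perturbed positions is safe. It also persists if $x^0$ and $\tau$ are dilated by any common factor greater than one, because a solution could then be preceded by a dilation and followed by a contraction. □

### B. Multi-Scale Controller Design

We now show that a polylogarithmic range always suffices. The agents start at rest, share a clock and coordinate axes, and sense the positions of agents within range. Each knows $N$, $\ell$, $d_s$, the input bound $\bar u$, its own target, and its own design data. It also knows its position relative to $x_1^0$. This can be obtained once by adding relative positions along a spanning tree, and updated by integrating the agent's own input.

Choose units in which $d_s=\sqrt n$, and translate so that $x_1^0=\tau_1=0$. Then $|x^0_{ij}|>1$ and $|\tau_{ij}|>1$ for all $i\neq j$.

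A *schedule* consists of reference points $w_i(0),\dots,w_i(S)$ such that

$$w_i(0)=x_i^0,\qquad w_i(S-1)=w_i(S)=\tau_i,\qquad |w_i(\nu+1)-w_i(\nu)|\le1.$$

It has *stretch* $L$ if $|w_{ij}(\nu)|\le L$ for all formation links and all $\nu$. It has *load* $m$ if, at each $\nu$, every half-open unit grid cube contains at most $m$ reference points.

Given $m$, put $g=\lceil(2m)^{1/n}\rceil$ and $b=3d_sg$. Divide space into half-open grid cubes of side $b$, called *rooms*, and each room into $g^n$ small cubes of side $3d_s$. The centers of the small cubes are the *sites*. The controller has three stages.

1) All agents dilate from $x_i^0$ to $bx_i^0$, and then move to the sites of their small cubes.
2) Each step $\nu=1,\dots,S$ has one time slot for every room index modulo $4$ and every site position within a room. Agent $i$ uses the slot of the site that it occupies when the step begins. It moves to a vacant site in the room containing $bw_i(\nu)$, counting its own site as vacant and preferring the small cube that contains $bw_i(\nu)$. It travels to a corner of its small cube, then along at most $n$ segments of the small-cube edge grid, and then to the new site.
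3) All agents move to $b\tau_i$, and then contract to $\tau_i$.

A straight displacement $\delta$ is executed from rest to rest in an allotted time $t_*$ by

$$u_i=4\delta/t_*^2\ \text{ in the first half},\qquad u_i=-4\delta/t_*^2\ \text{ in the second half}. \tag{11}$$

Simultaneous moves use a common $t_*$, chosen so that $\|u_i\|\le\bar u$.

*Lemma 6:* If the schedule has stretch $L$ and load $m$, and $r_s>\sqrt n\,b(L+4)$, then this controller solves Problem 1 in finite time.

*Proof:* The dilation and the contraction are safe by Assumption 1. In the other moves of Stages 1 and 3, all distances exceed $b-3d_s\ge3d_s$.

In Stage 2, each move ends in the same or a neighboring room. Agents sharing a slot start in rooms whose indices differ by at least $4$ in some coordinate, so they stay at least $b$ apart. A moving agent stays at least $1.5d_s$ from every site other than its origin and destination. Hence no collision occurs.

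During step $\nu$, a room holds at most $m$ agents assigned to it at step $\nu-1$, and at most $m$ agents are assigned to it at step $\nu$. It has at least $2m$ sites, so a vacancy always exists. After step $S-1$, every agent is alone in its room. At step $S$ it therefore takes the preferred site, as Stage 3 requires.

Throughout step $\nu$, agent $i$ is within $2b$ of $bw_i(\nu-1)$. Thus $|x_{ij}|\le b(L+4)$ on formation links, and this bound also holds in Stages 1 and 3. The destination room is always within sensing range. □

It remains to find a schedule with small stretch and load. Put $D=N\ell$ and $J=\lceil\log_2D\rceil$, so that $|x_i^0|,|\tau_i|\le D$. For $0\le j\le J$ and $a\in\mathbb Z^n$, let $U_{j,a}$ be independent and uniform on $[0,1]^n$. Define

$$\xi_i^j=2^j\sum_{a\in\mathbb Z^n}\psi(2^{-j}\tau_i-a)\,U_{j,a},\qquad \psi(v)=\prod_{l=1}^n\max\{0,1-|v_l|\}. \tag{12}$$

These $J+1$ vectors are the design data of agent $i$. They do not depend on $x^0$ or $\theta$. They satisfy $|\xi_i^j|\le2^j$ and $|\xi_i^j-\xi_{i'}^j|\le n|\tau_{ii'}|$. Some weight in (12) is at least $2^{-n}$, so $\xi_i^j$ has a probability density bounded by $C2^{-jn}$.

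The reference points are

$$w_i=(1-\alpha)x_i^0+\alpha\tau_i+\sum_{j=0}^J\gamma_j\xi_i^j. \tag{13}$$

All parameters start at zero. First raise $\gamma_0,\dots,\gamma_J$ to $1$, one after another, using $2^j$ equal increments for $\gamma_j$. Next raise $\alpha$ to $1$ in $2^{J+1}$ equal increments. Then lower $\gamma_J,\dots,\gamma_0$ to zero in the same manner, and repeat the last point. This is a schedule with $S\le CD$ and stretch $L=\ell+n(J+1)\ell$.

*Lemma 7:* For $\eta\in(0,1)$, the schedule (13) has load at most $CJ\log(D/\eta)$ with probability at least $1-\eta$.

*Proof:* Fix a step and a unit cube $Q$, and let $Z$ count the reference points in $Q$. Choose $j_*\in\{0,\dots,J\}$ such that $\gamma_j=1$ for $j<j_*$ and $\gamma_j=0$ for $j>j_*$. Let $\mathcal F_j$ be generated by the variables $U_{l,a}$ with $l\ge j$. Then

$$\Pr(w_i\in Q\mid\mathcal F_j)\le C2^{-jn},\qquad 0\le j\le j_*. \tag{14}$$

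This is trivial for $j=0$, and otherwise follows from the density bound for $\xi_i^{j-1}$.

At most $C2^{j_*n}$ agents can have $w_i\in Q$. For $\alpha\in\{0,1\}$, this holds because the unperturbed points are separated and the perturbation is at most $2^{j_*+1}$. Otherwise $j_*=J$, and $N\le2^J$. Hence $\mathbb EZ\le C$.

Put $Z_j=\mathbb E[Z\mid\mathcal F_j]$, so that $Z_0=Z$ and $Z_{j_*+1}=\mathbb EZ$. For $j\le j_*$, group the agents by the half-open dyadic cube of side $2^j$ containing $\tau_i$. A group has at most $2^{jn}$ members. By (14), it contributes a term in $[0,C]$ to $Z_j$. Given $\mathcal F_{j+1}$, this term depends only on the variables $U_{j,a}$ at the corners of its cube.

Split the cubes into $2^n$ classes by the parities of their indices. Within each class the terms are conditionally independent. Hölder's inequality across the classes, with $e^z\le1+z+z^2$ for $0\le z\le1$, gives

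$$\mathbb E\big[e^{\lambda Z_j}\mid\mathcal F_{j+1}\big]\le\exp\big((\lambda+C_6\lambda^2)Z_{j+1}\big),\qquad 0\le\lambda\le1/C_6.$$

Start from $\lambda_0=1/(4C_6(J+1))$ and set $\lambda_{j+1}=\lambda_j+C_6\lambda_j^2$. Then $\lambda_j\le2\lambda_0$ for $j\le J+1$. Iteration yields $\mathbb Ee^{\lambda_0Z}\le e^{2\lambda_0\mathbb EZ}\le C$, and hence $\Pr(Z>m)\le Ce^{-\lambda_0m}$. A union bound over the at most $CD^{n+1}$ relevant pairs of a step and a cube completes the proof. □

*Theorem 2:* Let Assumptions 1–3 hold, and let the agents start at rest with the information described above. Given $\eta\in(0,1)$ and $\bar u>0$, put $\Lambda=\log\big(N\ell/(\eta d_s)\big)$. If

$$r_s\ge C_7\,\ell\,\Lambda^{1+2/n},$$

then, with probability at least $1-\eta$, the controller with schedule (13) solves Problems 1 and 2 with $\|u_i\|\le\bar u$. It reaches the formation exactly within time $C\Lambda^3(N\ell/d_s)\sqrt{d_s/\bar u}$.

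*Proof:* By Lemma 7, we can take $m\le C\Lambda^2$. In the normalized units, $b\le C\Lambda^{2/n}$ and $L\le C\ell\Lambda$. Lemma 6 then solves Problem 1, and Assumption 3 gives Problem 2. There are at most $CD$ steps, each with at most $Cm$ slots of duration $C\sqrt{b/\bar u}$. Stages 1 and 3 take time at most $C\sqrt{bD/\bar u}$. Adding these durations gives the time bound. □

A positive success probability implies that a solution exists. Combining the two theorems gives the following.

*Corollary 1:* Fix $n\ge2$, $d_s$ and $\ell\ge\ell_nd_s$. Let $r^*(N)$ be the infimum of the ranges for which Problem 1 is solvable from rest for every $N$-agent instance satisfying Assumptions 1–3. Then $r^*(N)=(\log N)^{\Theta(1)}$. The same holds for Problem 2. □

## IV. EXAMPLES

Two analytical examples show the scope of the lower bound.

### A. Example 1: A Fixed Margin Condition

Take the planar parameters of [6]: safety distance $d_s=1.875$, avoidance radius $r_z=2.5$ and hysteresis $\varepsilon=0.1$. Fix any $r_s>(2\ell_2+1)d_s$, however large. In the instances of Theorem 1, every formation link is present initially and satisfies

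$$r_z\le\|\tau_{ij}\|\le r_s-\varepsilon,\qquad r_s>2\|\tau_{ij}\|+d_s.$$

Nevertheless, for all large $N$, no controller reaches the formation while preserving these links and avoiding collisions.

The last inequality is the margin condition of [6], where it is stated for all pairs of agents. In that form it requires a range greater than twice the diameter of the formation, and hence of order at least $N^{1/n}$. Theorem 1 does not apply under that requirement. It shows that imposing the margin only on the formation links is insufficient, even if the factor $2$ is replaced by any constant.

### B. Example 2: Solid Formations

Some formations do admit a range independent of $N$. Use the units of Section III.B, and translate $\tau$ into $[0,\Delta]^n$, where $\Delta$ is its diameter. Suppose that $|x^0_{ij}|\le L_0|\tau_{ij}|$ for all pairs, with $L_0\ge1$. Suppose also that every ball $B(\tau_i,s)$ with $1\le s\le\Delta$ contains at least $\beta s^n$ targets, with $0<\beta\le1$. For a cubic lattice filling a cube, with nearest-neighbor links, Assumptions 1 and 2 give both conditions with constants depending only on $n$ and $\ell/d_s$.

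Let $\Phi_s$ replace each coordinate of a vector by its distance to $2s\mathbb Z$, and let $\Phi_0=0$. Consider

$$w_i=x_i^0+2L_0\Phi_s(\tau_i),\qquad 0\le s\le\Delta.$$

At $s=\Delta$ we have $\Phi_s(\tau_i)=\tau_i$. Then reduce the coefficient of $x_i^0$ to zero, and finally shrink $2L_0\tau_i$ to $\tau_i$. In these last two phases the points are more than $1$ apart. Fine sampling gives a schedule of stretch $3L_0\ell$.

To bound the load in the first phase, consider the agents with $w_i$ in a unit cube $Q$. Their initial positions are within $2L_0s$ of $Q$, so for $s\le1$ there are at most $CL_0^n$ of them.

For $s\ge1$, the map $\Phi_s$ is an isometry on each cube of the grid $s\mathbb Z^n$. Two agents with targets in one such cube satisfy $|w_{ij}|\ge L_0|\tau_{ij}|>1$. The agents in question therefore have their targets in different cubes, and their balls $B(\tau_i,s)$ overlap at most $C$ times. Each ball contains the targets of at least $\beta s^n$ agents, all of which start within $3L_0s$ of $Q$. So the load is at most $CL_0^n/\beta$.

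By Lemma 6, a deterministic controller succeeds with range $C\beta^{-1/n}L_0^2\ell$, whatever the number of agents.

## V. CONCLUSION AND DISCUSSION

This paper studies the sensing range needed to move non-point agents into formation while preserving their links. First, a formation with uniformly short initial and desired links is shown to be locked unless the range grows as a power of $\log N$. The obstruction is geometric and applies to every controller. Second, a randomized distributed controller shows that another power of $\log N$ suffices for agents starting at rest.

The two exponents are far apart. The locked instances are also extremely large, so they exclude general guarantees with a fixed margin but do not predict failure for small teams. The lower bound for robust connectedness uses weights that vanish outside the formation graph. It does not cover networks in which any nearby pair can form a reliable link. Natural next questions are the exact exponent and a characterization of the formation graphs for which, as in Example 2, a fixed margin suffices.

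## REFERENCES

[1] K. Oh, M. Park, and H. Ahn, "A survey of multi-agent formation control," *Automatica*, vol. 53, pp. 424–440, 2015.

[2] M. M. Zavlanos and G. J. Pappas, "Distributed connectivity control of mobile networks," *IEEE Transactions on Robotics*, vol. 24, no. 6, pp. 1416–1428, 2008.

[3] M. Ji and M. Egerstedt, "Distributed coordination control of multiagent systems while preserving connectedness," *IEEE Transactions on Robotics*, vol. 23, no. 4, pp. 693–703, 2007.

[4] D. V. Dimarogonas and K. J. Kyriakopoulos, "Connectedness preserving distributed swarm aggregation for multiple kinematic robots," *IEEE Transactions on Robotics*, vol. 24, no. 5, pp. 1213–1223, 2008.

[5] Z. Kan, A. P. Dani, J. M. Shea, and W. E. Dixon, "Network connectivity preserving formation stabilization and obstacle avoidance via a decentralized controller," *IEEE Transactions on Automatic Control*, vol. 57, no. 7, pp. 1827–1832, 2012.

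[6] D. Han and D. Panagou, "Distributed multi-task formation control under parametric communication uncertainties," arXiv preprint, September 2017.

[7] P. Şekercioğlu, N. De Carli, and D. V. Dimarogonas, "Safe formation control of open multi-robot systems with connectivity-preserving reconfiguration," arXiv:2609.29939, 2026.

[8] K. Bezdek and R. Connelly, "Pushing disks apart: The Kneser–Poulsen conjecture in the plane," arXiv:math/0108098, 2001.

[9] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," arXiv:1801.01689, 2018.

[10] S. P. Fekete, P. Kramer, C. Rieck, C. Scheffer, and A. Schmidt, "Efficiently reconfiguring a connected swarm of labeled robots," arXiv:2209.11028, 2022.

[11] R. Connelly, E. D. Demaine, M. L. Demaine, S. P. Fekete, S. Langerman, J. S. B. Mitchell, A. Ribó, and G. Rote, "Locked and unlocked chains of planar shapes," arXiv:cs/0604022, 2006.

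[12] D. Burago and B. Kleiner, "Separated nets in Euclidean space and Jacobians of biLipschitz maps," *Geometric and Functional Analysis*, vol. 8, pp. 273–282, 1998.

[13] C. T. McMullen, "Lipschitz maps and nets in Euclidean space," *Geometric and Functional Analysis*, vol. 8, pp. 304–314, 1998.

[14] M. Dymond, V. Kaluža, and E. Kopecká, "Mapping n grid points onto a square forces an arbitrarily large Lipschitz constant," *Geometric and Functional Analysis*, vol. 28, 2018. arXiv:1704.01940.

[15] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proceedings of the ACM Symposium on Theory of Computing*, 1981, pp. 263–277.

[16] R. Krauthgamer and J. R. Lee, "The intrinsic dimensionality of graphs," *Combinatorica*, vol. 27, pp. 551–585, 2007.

[17] K. Deimling, *Nonlinear Functional Analysis*. Springer, 1985.

[18] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton University Press, 1941.
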